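# Limit Priors and the Screening of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which contracts deter an uninformed expert in the model of Olszewski and Sandroni (2011). Suppose that payoffs are bounded, convergent sums of Borel payments, and that the class of possible processes is closed. The uninformed expert declines a contract if and only if no announcement has positive value under some *limit prior*, an iterated upper limit of ordinary priors. For refutation contracts the class need not be closed. No countable bound on the number of iterations suffices. We apply the result to Borel demarcation criteria that allow a refuted conjecture to be replaced. With unrestricted theories, either an ignorant expert can meet such a criterion at negligible risk, or a single probability measure gives every scientific claim probability zero. In neither case does the criterion screen experts.

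Karl R. Popper (1968) gave two accounts of what makes a statement scientific. The first is qualitative: the statement must forbid something that could be observed. The second is quantitative: the more a statement forbids, the more it says. In the second account, content is the complement of "logical probability," and universal laws have logical probability zero.

Wojciech Olszewski and Alvaro Sandroni (2011) put the first account to an economic test. A tester, Alice, pays an expert, Bob, for a theory, and further payments depend on the data. An informed Bob knows the process that generates the data. An uninformed Bob may choose his theory at random, and he evaluates the contract by its worst case. The contract *screens* if the first type accepts it and the second declines.

Olszewski and Sandroni show that a demand for falsifiable theories, backed by a fine for falsification, does not screen. They also construct a contract about white swans that does. Both contracts pay Bob in advance and fine him when he is refuted, and the usual minimax theorems apply to neither. Each is analyzed by an argument of its own. This leaves open what separates the contracts that work from those that do not. It also leaves open whether the failure of falsifiability is peculiar to Popper's criterion.

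We answer the first question with a necessary and sufficient condition. Start with expectations under ordinary priors. Form the upper limit of a sequence of them, then the upper limit of a sequence of such limits, and so on. We call the resulting evaluations *limit priors*. Proposition 1 states that the uninformed expert's payoff equals the value of the best single announcement under the least favorable limit prior. It covers all bounded Borel contracts when the class of possible processes is closed, and all such refutation contracts on any Borel class. Proposition 2 shows that the iteration cannot be stopped at any countable ordinal.

The condition leads back to Popper's second account. A bounded Borel schedule of rewards for falsifiable claims deters the uninformed expert exactly when no reward exceeds the improbability of the claim under some fixed limit prior. For a broad class of demarcation criteria we can say more. Let theories be unrestricted, and consider any Borel criterion under which replacing a refuted scientific conjecture by another one still counts as science. Proposition 3 shows that the criterion deters ignorant experts only if all scientific claims have probability zero under one ordinary prior. Such a criterion also deters the expert who knows that this prior is the truth. So no criterion in the class screens.

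Two shorter results locate the power of refutation. With unrestricted theories, a fixed fine gives no uniform advantage to the informed expert if every refutation rests on a bounded number of observations (Proposition 5). On a closed and convex class, no contract gives him a larger advantage than suitable versions of the swan contract do (Proposition 6).

### Related literature

Sufficient conditions for an ignorant expert to pass a test or accept a contract are given by Dean P. Foster and Rakesh V. Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2007, 2008, 2011), and Eran Shmaya (2008). Tests that he cannot pass are constructed by Eddie Dekel and Yossi Feinberg (2006) and Olszewski and Sandroni (2009). We borrow a construction from the latter paper. Luciano Pomatto (2021) characterizes the classes of theories for which *some* test works, and Proposition 6 is in that spirit. To our knowledge, no earlier result characterizes when a *given* infinite-horizon contract works.

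With finitely many states, the uninformed expert's payoff is determined by a least favorable prior; see, for example, Mark Whitmeyer and Kun Zhang (2026). The failure of this duality in games where the larger number wins goes back at least to Abraham Wald (1945). David Heath and William Sudderth (1972) restore it with finitely additive priors, for a player confined to finite lotteries. Martin Larsson, Aaditya Ramdas and Johannes Ruf (2026) use finitely additive measures to characterize testable hypotheses. As the next section shows, such measures give the wrong answer when Bob can use any lottery.

Our proof adapts the capacitability argument of Gustave Choquet (1954). Transfinitely iterated limits appear in Miroslav Katětov (1972). Generalized limits that respect integration are studied by Sławomir Solecki (2000) and include Gabriel Mokobodzki's medial limits (Paul-André Meyer 1973). Unlike medial limits, limit priors need no axioms beyond the usual ones (see Paul B. Larson 2009). Our demarcation criteria include the σ-ideals of compact sets of Alexander S. Kechris, Alain Louveau and W. Hugh Woodin (1987). Their structure theorem offers another route to Proposition 3 for σ-ideals, and Proposition 4 adapts a classical example of Witold Hurewicz.

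### Motivating Idea: Between Two Kinds of Priors

One would expect Bob to decline a contract exactly when some prior makes every announcement unprofitable. The two contracts of Olszewski and Sandroni (2011) show that this is false for both standard meanings of "prior."

Consider first a version of the swan contract. Bob receives $1/2$ and names an integer $m$. He pays $1$ if the first nonwhite swan follows at least $m$ white ones. Under any countably additive prior this event is unlikely for large $m$, so some announcement is profitable. Yet the uninformed expert declines. Let $Q_n$ be a process in which the first nonwhite swan follows exactly $n$ white ones. For each *fixed* announcement, the payoff under $Q_n$ tends to $-1/2$. By dominated convergence, the same is true of every lottery over announcements. So there are too few countably additive priors.

Now consider the falsification contract. The paths that falsify a falsifiable theory form a dense open set. Finitely many dense open sets always intersect, so all of them belong to one ultrafilter. This ultrafilter is a finitely additive prior under which every falsifiable theory is certain to be falsified. Yet the uninformed expert accepts, however large the fine. So there are too many finitely additive priors.

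The limit along $Q_1,Q_2,\ldots$ carries over from announcements to lotteries, and the ultrafilter does not. We will show that repeated limits along sequences give exactly the class that is needed.

## I. Basic Definitions

In each period an outcome is drawn from a finite set $S$ with at least two elements. Let $\overline S$ be the set of finite histories and $\Omega=S^\infty$ the set of paths. The first $t$ outcomes of a path $s$ are denoted by $s_t$, and $C(h)$ is the cylinder of paths that extend the history $h$. A *finite-horizon event* is a finite union of cylinders. We write $\Delta(X)$ for the Borel probability measures on $X$, and give $\Delta(\Omega)$ the weak-$*$ topology.

A *theory* is a map $f:\overline S\to\Delta(S)$. It induces a process $P_f\in\Delta(\Omega)$. The true process belongs to a nonempty Borel class $\Theta\subseteq\Delta(\Omega)$. Theories are *unrestricted* if $\Theta=\Delta(\Omega)$.

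Bob chooses an announcement from a nonempty standard Borel space $A$. In Olszewski and Sandroni (2011), $A$ is the set of allowed theories. It could equally be a set of numbers, of claims, or of plans for later reports.

**Definition 1.** *A contract is a function $u:A\times\overline S\to\mathbb R$, Borel in its first argument, such that*

$$U(a,s)=\sum_{t=0}^{\infty}u(a,s_t) \tag{1}$$

*converges for every $(a,s)$ and is bounded. It is a refutation contract if $u(a,h)\le0$ for all nonempty $h$, and a verification contract if $u(a,h)\ge 0$ for all nonempty $h$.*

Write $U(a,P)=E^PU(a,\cdot)$, and $U(\zeta,P)=\int U(a,P)\,d\zeta(a)$ for a lottery $\zeta\in\Delta(A)$. Let

$$V=\sup_{\zeta\in\Delta(A)}\ \inf_{P\in\Theta}U(\zeta,P),\qquad I=\inf_{P\in\Theta}\ \sup_{a\in A}U(a,P). \tag{2}$$

Thus $V$ is the payoff of the uninformed expert, and $I\geq V$ is that of the worst-placed informed expert. The *uninformed expert accepts* if $V>0$. The *informed expert accepts* if for every $P\in\Theta$ some announcement has $U(a,P)>0$. A contract *screens* if only the informed expert accepts.

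Olszewski and Sandroni require the informed expert to profit from the *truthful* announcement. This does not affect $V$, and the screening contracts in Propositions 2 and 6 meet their requirement.

A *prior* is a mixture $Q=\int P\,d\pi(P)$ with $\pi\in\Delta(\Theta)$. If $\Theta$ is closed and convex, the priors are just the elements of $\Theta$.

**Definition 2.** *A limit prior of depth $0$ is a functional $\Lambda(\varphi)=E^Q\varphi$ on the bounded Borel functions $\varphi:\Omega\to\mathbb R$, where $Q$ is a prior. For a countable ordinal $\alpha>0$, a limit prior of depth at most $\alpha$ is a functional*

$$\Lambda(\varphi)=\limsup_{n\to\infty}\Lambda_n(\varphi), \tag{3}$$

*where each $\Lambda_n$ is a limit prior of depth at most $\beta_n$ for some $\beta_n<\alpha$.*

A countable set of countable ordinals has a countable upper bound. Hence the upper limit of any sequence of limit priors is a limit prior. Each limit prior is built from countably many priors. It is monotone and respects positive affine changes of payoffs, but it need not be additive. We write $U(a,\Lambda)=\Lambda(U(a,\cdot))$, and $\Lambda(B)=\Lambda(1_B)$ for an event $B$.

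## II. Screening and Limit Priors

**Proposition 1.** *Consider any contract. Assume that $\Theta$ is closed, or that the contract is a refutation contract. Then*

$$V=\min_{\Lambda}\ \sup_{a\in A}U(a,\Lambda), \tag{4}$$

*where the minimum is over all limit priors and is attained. In particular, a contract accepted by the informed expert screens if and only if there is a limit prior $\Lambda$ with $U(a,\Lambda)\le0$ for every announcement $a$.*

The proposition places no compactness requirement on announcements and no continuity requirement on how they are paid. Lotteries do not appear on the right side of (4). So Alice can rule out every randomization by checking announcements one at a time against a single benchmark, and whenever Bob cannot profit, such a benchmark exists.

A limit prior can be drawn as a tree with no infinite branch. It has a prior at each terminal node and a sequence of successors at every other node. An announcement has low value at a node if it has low value at all sufficiently late successors. In this sense, every screening contract covered by Proposition 1 works as the swan contract does: Nature defeats each announcement by naming sufficiently large numbers, finitely many times.

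Complete ignorance is not needed for deterrence. A maxmin expert declines as soon as he entertains the countably many priors at the terminal nodes (Lemma A1). This list does not depend on his lottery.

### A. *Intuition for Proposition 1*

Fatou's lemma shows that $V$ is at most the right side of (4). The converse takes two steps. Suppose that the right side exceeds $v$.

First, consider an increasing sequence of sets of announcements. If Nature has a limit prior against each set, the upper limit of these works against their union. Consequently Bob can impose finite bounds on his announcement, one after another, without giving Nature a way to hold him down to $v$. The bounds define a compact set. Compactness yields a lottery that secures $v$ against any countable list of priors fixed in advance. For refutation contracts a dense list is enough.

When payments have both signs, this lottery may fail at processes outside the list. The exceptional set is, however, a countable union of closed sets, and Bob can make it negligible under any given measure on $\Theta$. In the second step he randomizes over lotteries, in infinitely many stages. Stage $k$ spreads the $k$th closed set so thinly that no process is likely to belong to it. The later stages are arranged so that they cannot undo this.

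### B. *How Many Limits Are Needed?*

The swan contract needs one limit. In general, no bound is possible.

**Proposition 2.** *Assume that theories are unrestricted. For every countable ordinal $\alpha$ there is a screening refutation contract, with theories as announcements and payoffs $\pm1/2$, such that $V=-1/2$, while $\sup_fU(f,\Lambda)=1/2$ for every limit prior $\Lambda$ of depth at most $\alpha$.*

These contracts let Bob attach fallback conjectures to his theory, fallbacks to the fallbacks, and so on, to depth $\alpha$. Each level of fallbacks absorbs one of Nature's limits.

### C. *The Role of Convergent Payments*

Proposition 1 does not extend to all bounded Borel payoffs. The global category test of Olszewski and Sandroni (2009, Theorem 1) passes every true theory with probability one, and it rejects every lottery with probability one on some path. Pay Bob $1$ for passing, so that $V=0$. Given a limit prior, mix the countably many priors from which it is built, with positive weights. The mixture passes with probability one under each of them, so the right side of (4) equals $1$. It therefore matters that payoffs are convergent sums of payments made at finite dates.

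## III. Demarcation Criteria

A *claim* is a closed set $K\subseteq\Omega$, interpreted as the paths that a theory permits. A history $h$ *refutes* $K$ if $C(h)\cap K=\varnothing$. We identify a claim with the set of histories that refute it. The claims then form a compact subset of $\{0,1\}^{\overline S}$, which gives meaning to Borel sets of claims.

A *demarcation criterion* is a family $\mathcal D$ of claims, those deemed scientific. By convention it contains the empty claim. Falsifiability in the sense of Olszewski and Sandroni is the criterion that every history has an extension that refutes $K$. Equivalently, $K$ is nowhere dense.

Suppose that $\mathcal D$ is Borel, that Alice pays a bounded Borel reward $b(K)$ for a claim $K\in\mathcal D$, and that the fine for refutation is $1$. By Proposition 1, the uninformed expert declines if and only if some limit prior satisfies

$$b(K)\le1-\Lambda(K)\quad\text{for every }K\in\mathcal D. \tag{5}$$

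This is a form of Popper's relation between content and logical probability. Alice need not start with any probability in mind. If her rewards deter the uninformed expert, a limit prior that bounds them exists.

In a *falsification contract based on $\mathcal D$*, Bob receives a fixed reward $r>0$ for any claim in $\mathcal D$ and pays $d>0$ if it is refuted. We study criteria that are consistent with the method of conjectures and refutations. Under that method, a scientist proposes a scientific claim and, if it is refuted, proposes another. The plan as a whole should then count as scientific.

**Definition 3.** *A criterion $\mathcal D$ is closed under revision if it contains every claim $K$ with the following property: there is $K_0\in\mathcal D$ such that $K\cap C(h)\in\mathcal D$ for every history $h$ that refutes $K_0$.*

Falsifiability is Borel and closed under revision. Indeed, if $K$ contains a cylinder and $K_0$ is nowhere dense, then $K$ contains a cylinder $C(h)$ with $h$ refuting $K_0$. Another example is the family of claims that have probability zero under a given measure.

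**Proposition 3.** *Let $\mathcal D$ be Borel and closed under revision.*

*(a) Let $\Theta$ be closed and convex, and suppose that $\sup_{K\in\mathcal D}P(K)=1$ for every $P\in\Theta$. Then the uninformed expert accepts every falsification contract based on $\mathcal D$.*

*(b) Let theories be unrestricted. Then exactly one of the following holds:*

*(i) some $Q\in\Delta(\Omega)$ satisfies $Q(K)=0$ for every $K\in\mathcal D$;*

*(ii) for every $\varepsilon>0$, some $\zeta\in\Delta(\mathcal D)$ satisfies $\zeta\{K:s\in K\}\ge1-\varepsilon$ for every path $s$.*

*In either case, no falsification contract based on $\mathcal D$ screens.*

Every measure gives positive probability to some nowhere dense claim. So falsifiability falls under (ii), which is Proposition 1 of Olszewski and Sandroni (2011). Alternative (i) is Popper's thesis that laws have logical probability zero. Among the criteria in Proposition 3(b), that thesis is necessary and sufficient for deterring ignorant experts with a large enough fine. Its cost is that there is a possible process, $Q$, under which every scientific claim is almost surely refuted.

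### A. *Intuition for Proposition 3*

By Proposition 1, it suffices to defeat each limit prior with a single claim. Take a sequence of priors $Q_n$ that accumulates at $Q$. Bob first conjectures a claim that is likely under $Q$. For suitable large $n$, the prior $Q_n$ resembles $Q$ for a long time. So if it refutes the conjecture, it probably does so late. Bob prepares a successor that is likely under $Q_n$ and uses it only after late refutations. The entire plan is a scientific claim, and it is likely under infinitely many $Q_n$. Induction on depth handles all limit priors.

### B. *The Two Assumptions*

Closure under revision cannot be dropped. The claims "the first nonwhite swan, if any, is among the first $m$" form a Borel criterion that screens. Measurability cannot be dropped either.

**Proposition 4.** *There is a criterion $\mathcal D^*$, closed under revision, such that $\sup_{K\in\mathcal D^*}P(K)=1$ for every $P\in\Delta(\Omega)$, while $\inf_{s}\Pr(s\in K)=0$ for every random claim $K$ with values in $\mathcal D^*$.*

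By Proposition 3, no such criterion is Borel.

### C. *A Single Black Swan*

Popper stressed that one observation can refute a law. In the swan contract, however, Alice must exhibit the $m$ white swans as well as the nonwhite one, and Bob chooses $m$. Some such feature is unavoidable.

Consider a contract that pays $r$ and imposes a fine $d>0$ when the path lies in an open set $R_a$. Say that *refutations rest on $k$ observations* if, for every $a$ and every $s\in R_a$, there is a set of at most $k$ dates such that all paths agreeing with $s$ at those dates lie in $R_a$. The dates may be arbitrarily late, and may depend on $a$ and $s$.

**Proposition 5.** *Assume that theories are unrestricted. If refutations rest on $k$ observations for some fixed $k$, then $V=I$.*

Hence, if informed experts earn payoffs bounded away from zero under such a contract, the uninformed expert accepts it.

## IV. The Value of Refutation

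Let $\Theta$ be closed and convex. Verification contracts cannot screen on such a class (Olszewski and Sandroni 2011, Proposition 2 and its footnote). Refutation contracts screen on some of these classes and not on others. Define

$$\sigma(\Theta)=\sup_{(E_n)}\ \limsup_{n\to\infty}\ \sup_{P\in\Theta}P(E_n), \tag{6}$$

where the first supremum is over sequences of pairwise disjoint finite-horizon events. The event $E_n$ plays the part of "the first nonwhite swan appears at date $n$." The condition $\sigma(\Theta)=0$ is Alexander Grothendieck's (1953) criterion for weak compactness.

**Proposition 6.** *Let $\Theta$ be closed and convex. Over all contracts with payoffs in an interval of length one, the supremum of $I-V$ is $\sigma(\Theta)$. It is approached by refutation contracts that fine a theory $f$ on an event $\bigcup_{n\ge m(f)}E_n$. A screening contract exists if and only if $\sigma(\Theta)>0$.*

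So, on a closed and convex class, the asymmetry between verification and refutation arises exactly when $\sigma(\Theta)>0$.

## V. Conclusion

On a closed class of processes, a bounded Borel contract deters an uninformed expert exactly when some limit prior makes every announcement unprofitable. The swan contract has such a limit prior. The falsification contract has none, and with unrestricted theories the same holds for every Borel criterion that allows revision and accommodates every true process. Within that family of criteria, deterrence requires that scientific claims have probability zero under a common measure.

## APPENDIX

Let $\mathcal N=\mathbb N^{\mathbb N}$. We use two standard facts.

**Fact 1.** *Given countably many real Borel functions $\gamma_j$ on a nonempty standard Borel space $Y$, there is a Borel surjection $p:\mathcal N\to Y$ such that every $\gamma_j\circ p$ is continuous.*

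This follows from Kechris (1995, Theorems 13.11 and 7.9). The functions are continuous in some Polish topology with the same Borel sets, and every nonempty Polish space is a continuous image of $\mathcal N$.

**Fact 2.** *Let $\Psi$ be a family of continuous functions on a compact metric space $X$. Suppose that for every $\pi\in\Delta(X)$ some $\psi\in\Psi$ has $\int\psi\,d\pi>v$. Then some finite convex combination of members of $\Psi$ exceeds $v$ everywhere. The same holds with both inequalities reversed.*

Otherwise, the convex hull of $\Psi$ can be separated from the open convex set of continuous functions that exceed $v$ everywhere. The separating functional is positive. After normalization it is a measure $\pi$ that violates the hypothesis.

### A. *Proof of Proposition 1*

Fix $M$ with $|U|\le M$. For $B\subseteq A$, let

$$\kappa(B)=\inf_\Lambda\ \sup_{a\in B}U(a,\Lambda).$$

We must show that $V=\kappa(A)$ and that the infimum is attained.

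**Lemma A1.** *Let $\Lambda$ be built from the countable set of priors $\mathcal Q$. Then $a\mapsto U(a,\Lambda)$ is Borel, and for every lottery $\zeta$,*

$$\inf_{P\in\Theta}U(\zeta,P)\le\inf_{Q\in\mathcal Q}U(\zeta,Q)\le\int U(a,\Lambda)\,d\zeta(a).$$

*Consequently $V\le\kappa(A)$.*

**Proof:** The first inequality holds because priors are mixtures over $\Theta$. Measurability and the second inequality follow by induction on depth. At depth $0$ they are given by Fubini's theorem. If $\Lambda=\limsup_n\Lambda_n$, then $U(\cdot,\Lambda)$ is the upper limit of uniformly bounded Borel functions. The induction hypothesis and Fatou's lemma give

$$\inf_{Q\in\mathcal Q}U(\zeta,Q)\le\limsup_n\int U(a,\Lambda_n)\,d\zeta\le\int U(a,\Lambda)\,d\zeta.\qquad\blacksquare$$

**Lemma A2.** *If $B_1\subseteq B_2\subseteq\cdots$ are nonempty with union $B$, then $\kappa(B)=\sup_n\kappa(B_n)$. The infimum defining $\kappa(A)$ is attained.*

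**Proof:** Choose $\Lambda_n$ with $U(a,\Lambda_n)\le\kappa(B_n)+1/n$ for all $a\in B_n$, and let $\Lambda=\limsup_n\Lambda_n$. Each $a\in B$ lies in all but finitely many $B_n$, so $U(a,\Lambda)\le\sup_n\kappa(B_n)$. The reverse inequality holds because $\kappa$ is monotone. Taking $B_n=A$ for all $n$ gives attainment. $\blacksquare$

For the rest of the proof, fix $v<\kappa(A)$. It suffices to show that $V\ge v$.

**Lemma A3.** *For every sequence of priors $Q_1,Q_2,\ldots$, there is a lottery $\zeta$ with $U(\zeta,Q_j)\ge v$ for all $j$.*

**Proof:** By Fact 1, take a Borel surjection $p:\mathcal N\to A$ such that each $x\mapsto U(p(x),Q_j)$ is continuous. By Lemma A2, we can choose integers $n_1,n_2,\ldots$ successively so that the sets

$$X_k=\{x\in\mathcal N:x_i\le n_i\text{ for all }i\le k\}$$

satisfy $\kappa(p(X_k))>v$.

Every mixture $Q$ of $Q_1,\ldots,Q_k$ is a prior. Hence some $x\in X_k$ has $U(p(x),Q)>v$. Fact 2, applied to the space $\{1,\ldots,k\}$, gives a finitely supported probability $\xi_k$ on $X_k$ with

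$$\int U(p(x),Q_j)\,d\xi_k(x)>v\quad\text{for }j\le k. \tag{A1}$$

Let $m_i\geq n_i$ bound the $i$th coordinate on the finite supports of $\xi_1,\ldots,\xi_{i-1}$. All the $\xi_k$ are then concentrated on the compact set $\{x:x_i\le m_i\text{ for all }i\}$. So a subsequence converges weakly to some $\xi$. By (A1) and continuity, the image $\zeta$ of $\xi$ under $p$ has the required property. $\blacksquare$

**Refutation contracts.** Here $U(a,\cdot)$ is a decreasing limit of continuous functions, so it is upper semicontinuous. Hence $U(a,P)$ is upper semicontinuous in $P$, and by Fatou's lemma so is $U(\zeta,P)$. Apply Lemma A3 to a sequence that is dense in $\Theta$. The set $\{P:U(\zeta,P)\ge v\}$ is closed and contains the sequence, so it contains $\Theta$. Thus $V\ge v$.

**Arbitrary contracts.** Now let $\Theta$ be closed, and hence compact. We proceed in four steps.

*Step 1: For every $\pi\in\Delta(\Theta)$, some lottery $\zeta$ has $U(\zeta,P)\ge v$ for $\pi$-almost every $P$.*

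Take a countable algebra that generates the Borel sets of $\Theta$. Apply Lemma A3 to the priors $\int P\,d\pi(P\mid B)$, where $B$ ranges over the members of the algebra with $\pi(B)>0$. Then $\int_B(U(\zeta,P)-v)\,d\pi\ge0$ for every $B$ in the algebra. The monotone class theorem extends this to all Borel sets $B$, which proves the assertion.

*Step 2: The exceptional sets.*

Let $W_t(a,s)$ be the $t$th partial sum in (1), truncated to $[-M,M]$. It depends on $s$ only through $s_t$, and $W_t\to U$ pointwise. For $1\le k\le t$, define

$$G_{k,t}(\zeta,P)=\int E^P\Big[\max_{k\le j\le t}W_j(a,\cdot)\Big]d\zeta(a),\qquad G_k=\sup_{t\ge k}G_{k,t}.$$

The functions $G_{k,t}$ increase with $t$. By bounded convergence, $G_k(\zeta,P)$ decreases to $U(\zeta,P)$ as $k\to\infty$.

Each $G_{k,t}(\zeta,P)$ is a linear combination of the finitely many numbers $P(C(h))$, $h\in S^t$, with coefficients that are Borel functions of $\zeta$. Apply Fact 1 to the standard Borel space $\Delta(A)$ and all these coefficients. We obtain a Borel surjection $x\mapsto\zeta_x$ from $\mathcal N$ onto $\Delta(A)$ such that each $G_{k,t}(\zeta_x,\cdot)$ is a continuous function on $\Theta$ that varies continuously with $x$ in the supremum norm. Put

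$$R_k(x)=\{P\in\Theta:G_k(\zeta_x,P)\le v-1/k\}.$$

These sets are closed, and their union is

$$R(x)=\{P\in\Theta:U(\zeta_x,P)<v\}.$$

They have the following stability property:

$$\text{if }O\text{ is open and }R_k(x)\subseteq O,\text{ then }R_k(x')\subseteq O\text{ for all }x'\text{ near }x. \tag{A2}$$

Indeed, the open sets $\{P:G_{k,t}(\zeta_x,P)>v-1/k\}$ increase with $t$ and cover the compact set $\Theta\setminus O$. So one of them covers it. For that $t$, the strict inequality on $\Theta\setminus O$ survives small changes in $x$.

*Step 3: One stage of randomization.*

A *basic set of length $l$* is the set of all $x\in\mathcal N$ with given first $l$ coordinates. Call a basic set $N$ *rich* if for every $\pi\in\Delta(\Theta)$ some $x\in N$ has $\pi(R(x))=0$. By Step 1, $\mathcal N$ is rich.

For each basic set $N$ that is not rich, choose $\pi_N$ with $\pi_N(R(x))>0$ for all $x\in N$. Let $\pi_0$ mix these countably many measures with positive weights. (If there are none, let $\pi_0$ be arbitrary.) Whenever $\pi_0(R(x))=0$, every basic set containing $x$ is rich.

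Fix a rich set $N$, an integer $k$, and $\delta>0$. Call a pair $(N',\psi)$ *admissible* if $N'\subseteq N$ is a rich basic set of length at least $k$, and $\psi$ is a continuous function on $\Theta$ with

$$1_{R_k(x')}\le\psi\quad\text{for every }x'\in N'. \tag{A3}$$

We claim that for every $\pi\in\Delta(\Theta)$ some admissible pair has $\int\psi\,d\pi<\delta$. Since $N$ is rich, there is $x\in N$ such that $R(x)$ is null for $(\pi+\pi_0)/2$. The set $R_k(x)$ is closed and $\pi$-null. So there is a continuous $\psi\ge0$ with $\psi>1$ on $R_k(x)$ and $\int\psi\,d\pi<\delta$. By (A2) with $O=\{\psi>1\}$, every sufficiently long basic set $N'$ containing $x$ satisfies (A3). It is rich because $\pi_0(R(x))=0$. This proves the claim.

By Fact 2, there is a finite lottery over admissible pairs under which the expected value of $\psi(P)$ is less than $\delta$ for every $P\in\Theta$.

*Step 4: The final lottery.*

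Fix $\varepsilon>0$ and let $N_0=\mathcal N$. Given $N_{k-1}$, draw $(N_k,\psi_k)$ from the lottery of Step 3 for $N=N_{k-1}$, the integer $k$, and $\delta=\varepsilon2^{-k}$. The sets $N_k$ are nested and their lengths tend to infinity. They therefore intersect in a single random point $x$. By (A3), for every $P\in\Theta$,

$$\Pr\big(P\in R(x)\big)\le\sum_{k\ge1}E[\psi_k(P)]\le\varepsilon.$$

Let $\zeta^*$ draw $x$ in this way and then draw an announcement from $\zeta_x$. We have $U(\zeta_x,P)\ge v$ when $P\notin R(x)$, and $U(\zeta_x,P)\ge-M\ge v-2M$ always. Hence $U(\zeta^*,P)\ge v-2M\varepsilon$ for every $P\in\Theta$. Since $\varepsilon$ is arbitrary, $V\ge v$. $\blacksquare$

### B. *Proof of Proposition 3*

For a claim $K$, let $K^{[j]}$ be the union of the cylinders of length $j$ that meet $K$. These finite-horizon events decrease to $K$. Given claims $K_0,K_1,\ldots$, define

$$\Gamma(K_0,K_1,\ldots)=K_0\cup\bigcup_{j\ge1}\big(K_j\cap K_0^{[j]}\big).$$

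This set is closed: a convergent sequence in it either visits one of the closed pieces infinitely often or has its limit in $K_0$. The map $\Gamma$ is Borel. Indeed, a history refutes the union exactly when it refutes every piece, and for each piece this depends on finitely many coordinates of $K_0$ and $K_j$.

Given any family of claims $\mathcal D_0$, define for countable $\alpha>0$

$$\mathcal D_\alpha=\Big\{\Gamma(K_0,K_1,\ldots):K_0\in\mathcal D_0,\ K_j\in\bigcup_{\beta<\alpha}\mathcal D_\beta\text{ for }j\ge1\Big\}.$$

**Lemma A4.** *A criterion $\mathcal D$ that is closed under revision is closed under taking closed subsets, under finite unions, and under $\Gamma$. In particular, $\mathcal D_0\subseteq\mathcal D$ implies $\mathcal D_\alpha\subseteq\mathcal D$ for all $\alpha$.*

**Proof:** Let $K_0,K_1,\ldots\in\mathcal D$, and let $h$ be a history of length $t$ that refutes $K_0$. We apply Definition 3 three times. If $K\subseteq K_0$ is closed, then $K\cap C(h)$ is empty; so $K\in\mathcal D$. If $K=K_0\cup K_1$, then $K\cap C(h)$ is a closed subset of $K_1$; so $K\in\mathcal D$. Finally, $C(h)$ misses $K_0^{[j]}$ for $j\ge t$. Thus, if $K=\Gamma(K_0,K_1,\ldots)$, then $K\cap C(h)$ is a closed subset of $K_1\cup\cdots\cup K_t$; so $K\in\mathcal D$. $\blacksquare$

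**Lemma A5.** *Let $\Theta$ be closed and convex, and suppose that $\sup_{K\in\mathcal D_0}P(K)=1$ for every $P\in\Theta$. Then $\sup_{K\in\mathcal D_\alpha}\Lambda(K)=1$ for every limit prior $\Lambda$ of depth at most $\alpha$.*

**Proof:** We show by induction on $\alpha$ that there is $Q\in\Theta$ with

$$\sup_{K\in\mathcal D_\alpha}\Lambda(K\cap E)\ge Q(E)\quad\text{for every finite-horizon event }E. \tag{A4}$$

The lemma is the case $E=\Omega$. At depth $0$, take for $Q$ the prior that defines $\Lambda$.

Let $\Lambda=\limsup_n\Lambda_n$, where $\Lambda_n$ has depth at most $\beta_n<\alpha$. Let $Q_n$ satisfy (A4) for $\Lambda_n$ and $\mathcal D_{\beta_n}$, and let $Q\in\Theta$ be the limit of a subsequence of $(Q_n)$. Fix $E$ and $\varepsilon>0$, and choose $K_0\in\mathcal D_0$ with $Q(K_0)>1-\varepsilon$.

Each finite-horizon event $E_j=E\cap K_0^{[j]}$ has $Q(E_j)>Q(E)-\varepsilon$. So there are $n_1<n_2<\cdots$ with $Q_{n_j}(E_j)>Q(E)-\varepsilon$. By the induction hypothesis, there are $K_j\in\mathcal D_{\beta_{n_j}}$ with

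$$\Lambda_{n_j}(K_j\cap E_j)>Q(E)-\varepsilon.$$

Let $K=\Gamma(K_0,K_1,\ldots)\in\mathcal D_\alpha$. Then $K\cap E\supseteq K_j\cap E_j$ for every $j$. Therefore

$$\Lambda(K\cap E)\ge\limsup_j\Lambda_{n_j}(K\cap E)\ge Q(E)-\varepsilon.\qquad\blacksquare$$

**Part (a).** Consider the refutation contract with $A=\mathcal D$ and $U(K,s)=1_K(s)$. By Lemmas A4 and A5 with $\mathcal D_0=\mathcal D$, every limit prior has $\sup_{K\in\mathcal D}\Lambda(K)=1$. Proposition 1 gives $V=1$. That is, for every $\varepsilon>0$ some lottery is refuted with probability at most $\varepsilon$ under every $P\in\Theta$. Take $\varepsilon<r/d$.

**Part (b).** By Fubini's theorem, (i) and (ii) cannot both hold. Suppose that (i) fails. Fix $P$, let $w=\sup_{K\in\mathcal D}P(K)$, and choose $K_n\in\mathcal D$ with $P(K_n)\to w$. Let $B=\bigcup_nK_n$. Since $\mathcal D$ is closed under finite unions, $P(B)=w$ and $P(K\setminus B)=0$ for every $K\in\mathcal D$. If $w<1$, then $P(\cdot\mid\Omega\setminus B)$ satisfies (i). Hence $w=1$ for every $P$, and the proof of part (a) gives (ii).

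Under (ii), the uninformed expert accepts. Under (i), an expert who knows that the process is $Q$ earns $r-d$. He accepts only if $r>d$, and then the uninformed expert accepts too. $\blacksquare$

### C. *Proof of Propositions 2 and 4*

Let $Z=\{z^1,z^2,\ldots\}$ be a countable dense set of paths. For $g\in\mathcal N$, let

$$L_g=\Omega\setminus\bigcup_i\big(C(z^i_{g(i)})\setminus\{z^i\}\big).$$

This claim says that data which follow $z^i$ for $g(i)$ periods follow it forever. It comes from the global category test of Olszewski and Sandroni (2009). The map $g\mapsto L_g$ is Borel, because a cylinder misses $L_g$ exactly when finitely many of the removed open sets cover it.

Given $P$ and $\varepsilon>0$, let $g(i)$ be the least $m$ with $P(C(z^i_m)\setminus\{z^i\})\le\varepsilon2^{-i}$. Such an $m$ exists because these sets decrease to the empty set. This $g$ is a Borel function of $P$, and

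$$P(L_g)\ge1-\varepsilon. \tag{A5}$$

**Proof of Proposition 4:** Let $\mathcal D^*$ consist of the claims $K$ such that every nonempty subset of $K\cap Z$ has an isolated point. Every point of $L_g\cap Z$ is isolated in $L_g$, so $L_g\in\mathcal D^*$. By (A5), $\sup_{K\in\mathcal D^*}P(K)=1$ for every $P$.

To verify closure under revision, let $K$ and $K_0$ be as in Definition 3, and let $F\subseteq K\cap Z$ be nonempty. If $F\subseteq K_0$, then $F$ has an isolated point. Otherwise, $F$ meets $C(h)$ for some $h$ that refutes $K_0$. Then $F\cap C(h)$ has an isolated point, and this point is isolated in $F$.

Now let $K$ be a random claim in $\mathcal D^*$, and suppose that $\Pr(z\in K)\ge\gamma>0$ for all $z\in Z$. Let $F_0=K\cap Z$. Let $F_{\beta+1}$ be the set of points of $Z$ that are accumulation points of $F_\beta$, and take intersections at limit ordinals. These sets are relatively closed in $Z$ and decreasing. For countable $\beta$, the events $\{z\in F_\beta\}$ are measurable.

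We claim that $\Pr(z\in F_\beta)\ge\gamma$ for all $z\in Z$ and all countable $\beta$. Limit stages follow from countable additivity. For a successor stage, take distinct points $y^n\in Z$ converging to $z$. By Fatou's lemma, with probability at least $\gamma$ infinitely many $y^n$ lie in $F_\beta$. On that event $z\in F_{\beta+1}$.

A nonincreasing real function on the countable ordinals is eventually constant. Since $Z$ is countable, there is a $\beta$ with $\Pr(z\in F_\beta)=\Pr(z\in F_{\beta+1})$ for every $z\in Z$. Then $F_\beta=F_{\beta+1}$ almost surely. So with probability at least $\gamma$, the set $F_\beta$ is a nonempty subset of $K\cap Z$ without isolated points. This contradicts $K\in\mathcal D^*$. $\blacksquare$

**Proof of Proposition 2:** Let $\mathcal D_0=\{L_g:g\in\mathcal N\}$. By Lemma A4, $\mathcal D_\alpha\subseteq\mathcal D^*$. Analytic sets are preserved by countable unions, countable products and Borel images, so $\mathcal D_\alpha$ is analytic by induction. The space of theories is Borel isomorphic to $\mathcal N$. Hence there is a Borel map $f\mapsto J(f)$ from theories onto $\mathcal D_\alpha$ (Kechris 1995, Sections 14.A and 15.B).

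Let $g_f$ be given by (A5) for $P_f$ and $\varepsilon=1/4$, and put $K(f)=L_{g_f}\cup J(f)\in\mathcal D^*$. The contract pays $1/2$ for any theory $f$, and imposes a fine of $1$ at the first history that refutes $K(f)$.

A truthful informed expert earns at least $1/4$. By Proposition 4, $V=-1/2$. Finally, every claim in $\mathcal D_\alpha$ is contained in some $K(f)$. So Lemma A5 gives $\sup_fU(f,\Lambda)=1/2$ whenever $\Lambda$ has depth at most $\alpha$. $\blacksquare$

### D. *Proof of Proposition 5*

Let $\rho=\sup_P\inf_aP(R_a)$, so that $I=r-d\rho$. Fix $\rho'>\rho$, and choose $\eta\in(0,1)$ with $\rho<(1-\eta)^k\rho'$. Given a path $s$, form a random path $\tilde s$ by replacing each outcome, independently with probability $\eta$, by a uniform draw from $S$. Let $\overline R_a$ be the closure of $R_a$. We claim that

$$\Pr(\tilde s\in R_a)\ge(1-\eta)^k\quad\text{for every }s\in\overline R_a. \tag{A6}$$

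Take paths $y^n\in R_a$ converging to $s$, with sets of dates $T_n$ as in the definition. Pass to a subsequence along which the indicators of $T_n$ converge pointwise to the indicator of a set $T$. Then $|T|\le k$. Along a further subsequence, $T\subseteq T_n$, the path $y^n$ agrees with $s$ on $T$, and the sets $T_n\setminus T$ are pairwise disjoint.

The events that $\tilde s$ agrees with $y^n$ on $T_n\setminus T$ are independent, and each has probability at least $(\eta/|S|)^k$. So almost surely one of them occurs. With probability at least $(1-\eta)^k$, the path $\tilde s$ also agrees with $s$ on $T$. It then agrees with some $y^n$ on all of $T_n$, which proves (A6).

Now take any $Q\in\Delta(\Omega)$, and let $P$ be the law of $\tilde s$ when $s$ has law $Q$. Some $a$ has $P(R_a)<(1-\eta)^k\rho'$. By (A6), $Q(\overline R_a)<\rho'$. Hence $R_a$ is contained in a finite-horizon event of $Q$-probability below $\rho'$.

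Indicators of finite-horizon events are continuous. So Fact 2 gives a finite lottery that is fined with probability below $\rho'$ on every path. Thus $V\ge r-d\rho'$, and letting $\rho'\downarrow\rho$ gives $V\ge I$. $\blacksquare$

### E. *Proof of Proposition 6*

Write $\sigma=\sigma(\Theta)$.

**Lemma A6.** *For every limit prior $\Lambda$ there is $Q\in\Theta$ such that $E^Q\varphi\le\Lambda(\varphi)+\sigma$ for all Borel $\varphi:\Omega\to[0,1]$.*

**Proof:** Let $H$ be the closure of $\{E^P:P\in\Theta\}$ under pointwise convergence on bounded Borel functions. It is compact and consists of positive linear functionals. Some $\mu\in H$ satisfies $\mu\le\Lambda$. This is clear at depth $0$; and if $\mu_n\le\Lambda_n$, then any cluster point of $(\mu_n)$ lies below $\limsup_n\Lambda_n$. Since $\Theta$ is compact, $\mu$ agrees on continuous functions with some $Q\in\Theta$.

Let $K$ be closed, and let $\gamma<Q(K)-\mu(K)$. For every $j$,

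$$\mu(K^{[j]}\setminus K)=Q(K^{[j]})-\mu(K)>\gamma.$$

So some $P\in\Theta$ has $P(K^{[j]}\setminus K)>\gamma$, and then $P(K^{[j]}\setminus K^{[j']})>\gamma$ for some $j'>j$. Repeating the argument from $j'$ produces infinitely many disjoint finite-horizon events, each with probability above $\gamma$ under some member of $\Theta$. Hence $\gamma\le\sigma$.

Thus $Q(K)\le\mu(K)+\sigma$ for closed sets. By inner regularity of $Q$, the same holds for all Borel sets. Every Borel $\varphi:\Omega\to[0,1]$ is a uniform limit of averages of indicators, and the lemma follows. $\blacksquare$

Take a contract with payoffs in an interval of length $\ell>0$. Apply Lemma A6 to the limit prior that attains (4). We obtain $Q\in\Theta$ with

$$\sup_aU(a,Q)\le V+\ell\sigma.$$

So $I-V\le\ell\sigma$. If $\sigma=0$ and $V\le0$, an expert who knows that the process is $Q$ declines. Hence no contract screens when $\sigma=0$.

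Conversely, fix $\varepsilon>0$. By (6), there are disjoint finite-horizon events $E_n$ and processes $P_n\in\Theta$ with $P_n(E_n)>\sigma-\varepsilon$ for all $n$. For each theory $f$ with $P_f\in\Theta$, let $m(f)$ be the least $m$ with $P_f(\bigcup_{n\ge m}E_n)\le\varepsilon$. Pay $\sigma/2$ for the theory, and impose a fine of $1$ as soon as the data show that $\bigcup_{n\ge m(f)}E_n$ has occurred.

A truthful informed expert earns at least $\sigma/2-\varepsilon$. Under $\Lambda=\limsup_nE^{P_n}$, every theory has value at most $-\sigma/2+\varepsilon$. By Lemma A1, $V\le-\sigma/2+\varepsilon$. Therefore $I-V\ge\sigma-2\varepsilon$, and the contract screens whenever $\varepsilon<\sigma/2$. $\blacksquare$
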